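# An elementary proof of the sketch size bounds for rank-constrained least squares in Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketched Tucker decomposition algorithm of Ma and Solomonik repeatedly solves a sketched least squares problem and truncates the solution to low rank. Their main result bounds the sketch size at which TensorSketch and leverage score sampling give relative error $O(\epsilon)$. We give a short, self-contained proof of this result with explicit constants. It uses no singular value perturbation theory and quotes no sketching or matrix concentration theorem. The main new step is a direct estimate for a rank-one update of the trace exponential, which needs only Jensen's inequality and the expansion of a square. For a problem with $d$ columns, the leverage score bound as originally stated omits an additive $d\ln d$ term. We prove the bound with this term and show that it is false without it.

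## 1 Introduction

Tucker decomposition compresses a tensor into a small core and one factor matrix per mode [11]. It is usually computed by alternating least squares (ALS). For an order $N$ tensor with dimensions $s$ and Tucker ranks $R$, each ALS step is a rank-constrained least squares problem with $s^{N-1}$ rows and only $d=R^{N-1}$ columns. This shape makes sketching attractive.

Ma and Solomonik [13] sketch the problem, solve it without the constraint, and truncate the solution to rank $R$. Their Theorems 4.1 and 4.2 state that the relative error is $O(\epsilon)$ with probability at least $1-\delta$. The stated sketch sizes are $O\big(3^{N-1}d\,(d+1/\epsilon^2)/\delta\big)$ for TensorSketch and $O\big(d/(\epsilon^2\delta)\big)$ for leverage score sampling.

Their proof expands the squared residual into four terms and controls the truncation error by Mirsky's inequality. It then imports two approximate matrix multiplication theorems and a subspace embedding theorem for leverage score sampling. The last of these rests on matrix concentration and is the deepest ingredient.

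### 1.1 Our Contributions

We prove these guarantees using only the spectral theorem and the triangle, Cauchy–Schwarz, Jensen and Markov inequalities. The proof has three short parts.

- **Truncation.** The computed matrix is the exact constrained solution for a slightly perturbed right-hand side. Two triangle inequalities then bound its residual. This adapts a known argument from low-rank approximation [10, 19].
- **TensorSketch.** A single known variance bound [3] suffices. We derive it by contracting one tensor mode at a time, without classifying multi-indices.
- **Leverage score sampling.** We show in a few lines that adding a projector $\mathbf u\mathbf u^T$ to a symmetric matrix $\mathbf W$ lowers $\operatorname{tr}e^{-\mathbf W}$ by at least $\frac12\mathbf u^Te^{-\mathbf W}\mathbf u$. The smallest singular value can then be bounded as in the scalar coupon collector problem. This replaces the matrix Chernoff bound together with the trace inequalities behind it. We have not seen this direct argument elsewhere.

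One correction to [13] is unavoidable: leverage score sampling needs $\Omega(d\ln d)$ samples whatever $\epsilon$ is. Our bound is $O\big(d\ln d+d/(\epsilon^2\delta)\big)$. It agrees with the stated bound in every parameter regime where that bound is true.

### 1.2 Organization

Section 2 sets up the problem and reviews earlier proofs, and Section 3 defines the two sketches. Section 4 states the results, and Section 5 concludes. The whole proof is in Appendix A. Appendix B shows that the logarithmic term is necessary.

## 2 Background

### 2.1 Notation

We write $\mathbf M(i,:)$ for row $i$ of a matrix $\mathbf M$, and $\sigma_{\min}^2(\mathbf M)$ for the smallest eigenvalue of $\mathbf M^T\mathbf M$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$. The symbols $\otimes$ and $\times_k$ denote the Kronecker product and the mode-$k$ product. A mode-$k$ fiber of a tensor is a vector obtained by fixing every index except the $k$th. We set $[n]=\{1,\dots,n\}$, $q=N-1$ and $d=R^q$.

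### 2.2 The Tucker-ALS Subproblem

Let $\mathbf A^{(1)},\dots,\mathbf A^{(q)}\in\mathbb R^{s\times R}$ have orthonormal columns, with $s>R$. Then

$$\mathbf P=\mathbf A^{(1)}\otimes\cdots\otimes\mathbf A^{(q)}\in\mathbb R^{s^q\times d}$$

satisfies $\mathbf P^T\mathbf P=\mathbf I$ and $\|\mathbf P\|_F^2=d$. Given $\mathbf B\in\mathbb R^{s^q\times n}$ and a rank $r$, the subproblem is to find

$$\mathbf X_r\in\operatorname*{arg\,min}_{\operatorname{rank}(\mathbf X)\le r}\|\mathbf P\mathbf X-\mathbf B\|_F .$$

In Tucker-ALS, $r=R$. Given a sketching matrix $\mathbf S\in\mathbb R^{m\times s^q}$, the method analyzed in [13] computes

$$\widetilde{\mathbf X}\in\operatorname*{arg\,min}_{\mathbf X}\|\mathbf S\mathbf P\mathbf X-\mathbf S\mathbf B\|_F,\qquad
\widetilde{\mathbf X}_r\in\operatorname*{arg\,min}_{\operatorname{rank}(\mathbf X)\le r}\|\mathbf X-\widetilde{\mathbf X}\|_F .$$

We write $\mathbf B^\perp=\mathbf B-\mathbf P\mathbf P^T\mathbf B$. Thus $\mathbf P^T\mathbf B^\perp=\mathbf 0$, and $\|\mathbf B^\perp\|_F\le\|\mathbf P\mathbf X-\mathbf B\|_F$ for every $\mathbf X$.

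### 2.3 Previous Work

For unconstrained least squares, Drineas et al. [7] reduce the analysis to two conditions. The matrix $\mathbf S\mathbf P$ must have no small singular value, and $\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp$ must be small. We keep this reduction. The treatment closest to ours is that of Larsen and Kolda [12]. They verify the first condition for leverage score sampling by the matrix Chernoff bound. They verify the second by the variance computation of Drineas, Kannan and Mahoney [6], which we also repeat.

The triangle inequality treatment of truncation appears in Halko et al. [10] and Tropp et al. [19, Section 6]. Gajjar et al. [9] analyze solving a sampled problem and then projecting onto a convex set. They also prove an $\Omega(d/\epsilon^2)$ sampling lower bound for general nonconvex constraints.

TensorSketch is due to Pagh [15]. Avron, Nguyen and Woodruff [3] prove its matrix multiplication bound, building on the combinatorial analysis of Braverman et al. [4]. Pham and Pagh [16] give a variance analysis for tensor powers. Our reduction to a fourth moment of product signs follows these works. Bounding such moments one mode at a time is also a known device; see Ahle et al. [1].

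The trace exponential method for random matrices is due to Ahlswede and Winter [2], and we use their iteration. They control each step by the Golden–Thompson inequality, while Tropp [17] uses Lieb's concavity theorem. Other proofs avoid both results but need more steps. Mackey et al. [14] combine exchangeable pairs, a mean value trace inequality and a differential inequality. Tropp [18] bounds expected norms through symmetrization and trace moments.

In our one-step estimate, the use of Jensen's inequality is the one familiar from Peierls' inequality. The distance between matrix square roots that we use also occurs in remainder terms for entropy inequalities [5]. The coupon collector obstruction in Appendix B is well known [8, 17].

## 3 Background on Sketching

We use the same two distributions as [13].

### 3.1 TensorSketch

**Definition 1** (TensorSketch [15]). For $k\in[q]$, let $H_k:[s]\to\mathbb Z/m\mathbb Z$ have uniform, 3-wise independent values. Let $\boldsymbol\xi_k\in\{-1,1\}^s$ have uniform, 4-wise independent entries. These $2q$ objects are mutually independent. For $i=(i_1,\dots,i_q)\in[s]^q$, set

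$$H(i)=\sum_{k=1}^qH_k(i_k),\qquad \boldsymbol\xi(i)=\prod_{k=1}^q\boldsymbol\xi_k(i_k).$$

Column $i$ of the order $q$ TensorSketch matrix $\mathbf S\in\mathbb R^{m\times s^q}$ has the entry $\boldsymbol\xi(i)$ in row $H(i)$ and zeros elsewhere.

### 3.2 Leverage Score Sampling

**Definition 2** (Leverage Score Sampling). Let $\mathbf P$ have $d$ orthonormal columns, and set $p_i=\|\mathbf P(i,:)\|_2^2/d$. Draw row indices $i_1,\dots,i_m$ independently from the distribution $(p_i)$. Row $t$ of the sampling matrix $\mathbf S$ has the entry $1/\sqrt{mp_{i_t}}$ in column $i_t$ and zeros elsewhere.

## 4 Sketch Size Bounds for Rank-constrained Least Squares

We work in the setting of Section 2.2, with $\epsilon,\delta\in(0,1)$. The next two theorems correspond to Theorems 4.1 and 4.2 of [13]. They are proved in Appendix A.

**Theorem 4.1** (Sketch Size for TensorSketch). *Let $\mathbf S$ be an order $q$ TensorSketch matrix with*

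$$m\ge\frac{3^qd}{\delta}\left(4d+\frac{32}{\epsilon^2}\right).$$

*With probability at least $1-\delta$, the matrix $\mathbf S\mathbf P$ has full column rank and*

$$\|\mathbf P\widetilde{\mathbf X}_r-\mathbf B\|_F^2\le(1+8\epsilon)\,\|\mathbf P\mathbf X_r-\mathbf B\|_F^2. \tag{4.1}$$

**Theorem 4.2** (Sketch Size for Leverage Score Sampling). *Let $\mathbf S$ be a leverage score sampling matrix for $\mathbf P$ with*

$$m\ge4d\ln d+\frac{32d}{\epsilon^2\delta}.$$

*With probability at least $1-\delta$, the matrix $\mathbf S\mathbf P$ has full column rank and (4.1) holds.*

The term $d\ln d$ also arises in [13], where the last line of the proof of Lemma A.10 absorbs it into $O(d/(\epsilon^2\delta))$. That step requires $\epsilon^2\delta\ln d=O(1)$. Under this condition, Theorem 4.2 gives exactly the bound stated in [13]. The next theorem, proved in Appendix B, shows that the stated bound fails otherwise.

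**Theorem 4.3** (Necessity of the Logarithmic Term). *Let $s>R\ge2$ and $r=R$. Suppose that leverage score sampling with $m$ samples achieves (4.1), with any finite factor in place of $1+8\epsilon$, with probability at least $1-\delta$ on every input. Then*

$$m\ge(d-1)\ln\big((1-\delta)d\big).$$

*This holds for every rule that selects $\widetilde{\mathbf X}$ from the sketched data when the minimizer is not unique.*

Table 1 compares our proof with the original one and with the shortest route we know how to assemble from the literature.

| Step | Proof in [13] | Assembled from the literature | This paper |
|---|---|---|---|
| Truncation | Four-term expansion and Mirsky's inequality | Triangle inequality [19] | Same idea (Theorem A.1) |
| TensorSketch variance | Quoted | Combinatorial moment bound [3, 4] | One scalar estimate per mode (Lemma A.2) |
| Sampling variance | Quoted | Direct computation [6, 12] | Same computation (Section A.3) |
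| $\sigma_{\min}(\mathbf S\mathbf P)$ for sampling | Quoted subspace embedding | Matrix Chernoff bound via Golden–Thompson, Lieb or exchangeable pairs [2, 14, 17] | Scalar Jensen and one square (Lemmas A.3, A.4) |

*Table 1: What each step of the proof relies on.*

The proof uses the rank constraint only through the fact that $\widetilde{\mathbf X}_r$ is a feasible point nearest to $\widetilde{\mathbf X}$. Theorems 4.1 and 4.2 therefore hold for every nonempty closed feasible set, with truncation replaced by a nearest-point projection.

## 5 Conclusions

We have proved the error guarantee for the sketched Tucker-ALS subproblem from first principles. The TensorSketch bound holds as stated in [13]. The leverage score bound holds once a necessary $d\ln d$ term is restored. The main simplification is that the required lower bound on the smallest singular value follows from an elementary rank-one estimate, so no general matrix concentration theory is needed. As in [13], the guarantee concerns a single subproblem and does not address convergence of the ALS iteration.

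## A Detailed Proofs of the Sketch Size Bounds

Section A.1 reduces (4.1) to two conditions on $\mathbf S$. Sections A.2 and A.3 verify them for the two sketches. Citations in this appendix give credit only, and no cited result is assumed.

### A.1 Error Bound for a Fixed Sketching Matrix

**Theorem A.1** (Deterministic Error Bound). *Let $\mathbf P$ be any matrix with orthonormal columns. Suppose that*

$$\sigma_{\min}^2(\mathbf S\mathbf P)\ge\alpha>0\qquad\text{and}\qquad\|\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp\|_F\le\beta\|\mathbf B^\perp\|_F .$$

*Then $\|\mathbf P\widetilde{\mathbf X}_r-\mathbf B\|_F\le(1+2\beta/\alpha)\,\|\mathbf P\mathbf X_r-\mathbf B\|_F$.*

*Proof.* Let $\boldsymbol\Delta=\widetilde{\mathbf X}-\mathbf P^T\mathbf B$. The sketched normal equations read $(\mathbf S\mathbf P)^T\mathbf S\mathbf P\boldsymbol\Delta=\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp$, so

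$$\|\boldsymbol\Delta\|_F\le\frac\beta\alpha\|\mathbf B^\perp\|_F\le\frac\beta\alpha\|\mathbf P\mathbf X_r-\mathbf B\|_F .$$

Set $\mathbf B'=\mathbf B+\mathbf P\boldsymbol\Delta=\mathbf P\widetilde{\mathbf X}+\mathbf B^\perp$. For every $\mathbf X$ we have $\|\mathbf P\mathbf X-\mathbf B'\|_F^2=\|\mathbf X-\widetilde{\mathbf X}\|_F^2+\|\mathbf B^\perp\|_F^2$. Hence $\widetilde{\mathbf X}_r$ solves the rank-constrained problem with right-hand side $\mathbf B'$. Since $\|\mathbf B'-\mathbf B\|_F=\|\boldsymbol\Delta\|_F$,

$$\begin{aligned}
\|\mathbf P\widetilde{\mathbf X}_r-\mathbf B\|_F&\le\|\mathbf P\widetilde{\mathbf X}_r-\mathbf B'\|_F+\|\boldsymbol\Delta\|_F\\
&\le\|\mathbf P\mathbf X_r-\mathbf B'\|_F+\|\boldsymbol\Delta\|_F\le\|\mathbf P\mathbf X_r-\mathbf B\|_F+2\|\boldsymbol\Delta\|_F.\qquad\square
\end{aligned}$$

A $(1/2,\delta,\epsilon)$-accurate sketch in the sense of [13] satisfies the hypotheses with $\alpha=1/2$ and $\beta=\epsilon$, with probability at least $1-\delta$. This proves their structural result [13, Theorem A.3].

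For Theorems 4.1 and 4.2 we take $\alpha=1/4$ and $\beta=\epsilon/4$. Since $(1+2\epsilon)^2\le1+8\epsilon$, it suffices to show that each of the following conditions fails with probability at most $\delta/2$:

$$\sigma_{\min}^2(\mathbf S\mathbf P)\ge\frac14, \tag{A.1}$$

$$\|\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp\|_F^2\le\frac{\epsilon^2}{16}\|\mathbf B^\perp\|_F^2. \tag{A.2}$$

If $\mathbf B^\perp=\mathbf 0$, then (A.2) always holds, so we assume $\mathbf B^\perp\ne\mathbf 0$ when checking it.

### A.2 TensorSketch for Rank-constrained Least Squares

Both conditions follow from one variance bound.

**Lemma A.2** (Variance of TensorSketch, cf. [3]). *Let $\mathbf S$ be an order $q$ TensorSketch matrix. For fixed matrices $\mathbf U,\mathbf V$ with $s^q$ rows,*

$$\mathbb E\,\|\mathbf U^T(\mathbf S^T\mathbf S-\mathbf I)\mathbf V\|_F^2\le\frac{3^q}{m}\|\mathbf U\|_F^2\|\mathbf V\|_F^2 .$$

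*Proof.* By summing over pairs of columns, it suffices to treat vectors $\mathbf x,\mathbf y$. Definition 1 gives

$$Z:=\mathbf x^T(\mathbf S^T\mathbf S-\mathbf I)\mathbf y=\sum_{i\ne j}\mathbf x(i)\mathbf y(j)\,\boldsymbol\xi(i)\boldsymbol\xi(j)\,\mathbf 1[H(i)=H(j)].$$

If $i\neq j$, then $i_k\ne j_k$ for some $k$. The difference $H_k(i_k)-H_k(j_k)$ is uniform and independent of the other hash maps, so $\Pr[H(i)=H(j)]=1/m$. A product of two indicators from the sum therefore has expectation at most $1/m$.

The signs are independent of $H$. Each moment $\mathbb E[\boldsymbol\xi(i)\boldsymbol\xi(j)\boldsymbol\xi(i')\boldsymbol\xi(j')]$ is nonnegative, since it is a product of $q$ factors that are each $0$ or $1$. Writing $|\mathbf x|$ for the entrywise absolute value, we obtain

$$\mathbb EZ^2\le\frac1m\sum_{i,j,i',j'}|\mathbf x(i)\mathbf y(j)\mathbf x(i')\mathbf y(j')|\;\mathbb E[\boldsymbol\xi(i)\boldsymbol\xi(j)\boldsymbol\xi(i')\boldsymbol\xi(j')]=\frac1m\,\mathbb E\big[(\boldsymbol\xi^T|\mathbf x|)^2(\boldsymbol\xi^T|\mathbf y|)^2\big].$$

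For a single mode and fixed $\mathbf a,\mathbf b\in\mathbb R^s$, 4-wise independence gives

$$\mathbb E\big[(\boldsymbol\xi_k^T\mathbf a)^2(\boldsymbol\xi_k^T\mathbf b)^2\big]=\|\mathbf a\|_2^2\|\mathbf b\|_2^2+2(\mathbf a^T\mathbf b)^2-2\sum_{l=1}^s\mathbf a(l)^2\mathbf b(l)^2\le3\|\mathbf a\|_2^2\|\mathbf b\|_2^2 .$$

Sum this over all mode-$k$ fibers $\mathbf a$ of a fixed tensor $\mathcal X$ and $\mathbf b$ of a fixed tensor $\mathcal Y$:

$$\mathbb E\big[\|\mathcal X\times_k\boldsymbol\xi_k^T\|_F^2\,\|\mathcal Y\times_k\boldsymbol\xi_k^T\|_F^2\big]\le3\|\mathcal X\|_F^2\|\mathcal Y\|_F^2 .$$

View $|\mathbf x|$ and $|\mathbf y|$ as order $q$ tensors. Contracting them with $\boldsymbol\xi_1,\dots,\boldsymbol\xi_q$ in turn produces $\boldsymbol\xi^T|\mathbf x|$ and $\boldsymbol\xi^T|\mathbf y|$. Apply the last inequality to each contraction, conditionally on the earlier sign vectors. This gives $\mathbb EZ^2\le3^q\|\mathbf x\|_2^2\|\mathbf y\|_2^2/m$. $\square$

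*Proof of Theorem 4.1.* If (A.1) fails, then $\|\mathbf P^T(\mathbf S^T\mathbf S-\mathbf I)\mathbf P\|_F>3/4$. By Lemma A.2 and Markov's inequality, this has probability at most $16\cdot3^qd^2/(9m)\le\delta/2$.

Since $\mathbf P^T\mathbf B^\perp=\mathbf 0$, the same argument with $\mathbf U=\mathbf P$ and $\mathbf V=\mathbf B^\perp$ applies to (A.2). That condition fails with probability at most $16\cdot3^qd/(\epsilon^2m)\le\delta/2$. $\square$

### A.3 Leverage Score Sampling for Rank-constrained Least Squares

Lemma A.3 measures the progress made by one sampled row, and Lemma A.4 iterates it. The Golden–Thompson inequality would give Lemma A.3 with $1-1/e$ in place of $1/2$. The slightly smaller constant has a direct proof.

**Lemma A.3** (Rank-one Update of the Trace Exponential). *For every symmetric matrix $\mathbf W$ and unit vector $\mathbf u$,*

$$\operatorname{tr}e^{-(\mathbf W+\mathbf u\mathbf u^T)}\le\operatorname{tr}e^{-\mathbf W}-\tfrac12\,\mathbf u^Te^{-\mathbf W}\mathbf u .$$

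*Proof.* Let $\mathbf F=e^{-\mathbf W/2}$ and $\mathbf G=e^{-(\mathbf W+\mathbf u\mathbf u^T)/2}$. The claim is that $\|\mathbf F\|_F^2-\|\mathbf G\|_F^2\ge\frac12\|\mathbf F\mathbf u\|_2^2$.

Take an orthonormal eigenbasis $(\mathbf v_j)$ of $\mathbf W+\mathbf u\mathbf u^T$ with eigenvalues $\lambda_j$. Then $\mathbf v_j^T\mathbf W\mathbf v_j=\lambda_j-(\mathbf u^T\mathbf v_j)^2$. The squared coordinates of $\mathbf v_j$ in an eigenbasis of $\mathbf W$ sum to one. Jensen's inequality with these weights, followed by $e^x\ge1+x$, gives

$$\mathbf v_j^T\mathbf F\mathbf v_j\ge e^{-\mathbf v_j^T\mathbf W\mathbf v_j/2}\ge e^{-\lambda_j/2}\Big(1+\tfrac12(\mathbf u^T\mathbf v_j)^2\Big).$$

Multiplying by $e^{-\lambda_j/2}$ and summing over $j$ yields $\langle\mathbf F,\mathbf G\rangle_F\ge\|\mathbf G\|_F^2+\frac12\|\mathbf G\mathbf u\|_2^2$. Therefore

$$\begin{aligned}
\|\mathbf F\|_F^2-\|\mathbf G\|_F^2&=\|\mathbf F-\mathbf G\|_F^2+2\langle\mathbf F-\mathbf G,\mathbf G\rangle_F\\
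&\ge\|(\mathbf F-\mathbf G)\mathbf u\|_2^2+\|\mathbf G\mathbf u\|_2^2\ge\tfrac12\|\mathbf F\mathbf u\|_2^2.\qquad\square
\end{aligned}$$

**Lemma A.4** (Smallest Singular Value under Sampling). *For a leverage score sampling matrix, (A.1) fails with probability at most $d\,e^{-m/(4d)}$.*

*Proof.* The vectors $\mathbf u_t=\mathbf P(i_t,:)^T/\sqrt{dp_{i_t}}$ are independent unit vectors, and $\mathbb E\,\mathbf u_t\mathbf u_t^T=\mathbf P^T\mathbf P/d=\mathbf I/d$. Let $\mathbf W_0=\mathbf 0$ and $\mathbf W_t=\mathbf W_{t-1}+\mathbf u_t\mathbf u_t^T$, so that $(\mathbf S\mathbf P)^T\mathbf S\mathbf P=(d/m)\mathbf W_m$. By Lemma A.3,

$$\mathbb E\big[\operatorname{tr}e^{-\mathbf W_t}\,\big|\,\mathbf W_{t-1}\big]\le\Big(1-\frac1{2d}\Big)\operatorname{tr}e^{-\mathbf W_{t-1}} .$$

Hence $\mathbb E\operatorname{tr}e^{-\mathbf W_m}\le d\,e^{-m/(2d)}$. If (A.1) fails, then $\mathbf W_m$ has an eigenvalue below $m/(4d)$, so $\operatorname{tr}e^{-\mathbf W_m}>e^{-m/(4d)}$. Markov's inequality gives the claim. $\square$

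*Proof of Theorem 4.2.* By Lemma A.4 and the choice of $m$, condition (A.1) fails with probability at most $e^{-8/(\epsilon^2\delta)}\le\delta/2$.

The matrix $\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp$ is the average of the $m$ independent matrices $\mathbf P(i_t,:)^T\mathbf B^\perp(i_t,:)/p_{i_t}$. Rows of $\mathbf P$ with $p_i=0$ vanish, so each of these matrices has mean $\mathbf P^T\mathbf B^\perp=\mathbf 0$. Thus

$$\mathbb E\,\|\mathbf P^T\mathbf S^T\mathbf S\mathbf B^\perp\|_F^2=\frac1m\sum_{i:\,p_i>0}\frac{\|\mathbf P(i,:)\|_2^2\,\|\mathbf B^\perp(i,:)\|_2^2}{p_i}\le\frac dm\|\mathbf B^\perp\|_F^2 .$$

By Markov's inequality, (A.2) fails with probability at most $16d/(\epsilon^2m)\le\delta/2$. $\square$

## B Lower Bound for Leverage Score Sampling

This appendix justifies the correction to [13]. It is not used in the proofs above.

*Proof of Theorem 4.3.* Let each $\mathbf A^{(k)}$ consist of the first $R$ columns of the $s\times s$ identity. The nonzero rows of $\mathbf P$ are then the $d$ standard basis vectors, and each draw is uniform over them. Let $K$ count those that are never drawn. Then

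$$\mu:=\mathbb EK=d(1-1/d)^m\ge d\,e^{-m/(d-1)},\qquad\mathbb EK^2=\mu+d(d-1)(1-2/d)^m\le\mu+\mu^2 .$$

Chebyshev's inequality gives $\Pr[K=0]\le1/\mu$.

Take $\mathbf B=\mathbf P\mathbf X_0$, where $\mathbf X_0\in\mathbb R^{d\times R}$ has independent standard Gaussian entries and is independent of $\mathbf S$. The optimal residual is zero, so any relative error guarantee forces $\widetilde{\mathbf X}_r=\mathbf X_0$.

If $K>0$, some row of $\mathbf X_0$ does not enter $\mathbf S\mathbf B$. Conditionally on the sketched data this row is still Gaussian, so the output matches it with probability zero. Averaging the assumed guarantee over $\mathbf X_0$ gives

$$1-\delta\le\Pr[K=0]\le\frac{e^{m/(d-1)}}{d},$$

which rearranges to $m\ge(d-1)\ln\big((1-\delta)d\big)$. $\square$
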